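# A Dichotomy for the Data Complexity of Plate Models without Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in a fixed plate model can be #P-hard, yet many plate models are easy. We classify all models with finite-valued variables, rational probabilities and no aggregation functions. For each such model, and each choice of the events that may be observed, exact inference with evidence on arbitrary sets of ground variables is either polynomial or #P-hard, and one can decide which case holds. The number of plates is arbitrary and plates may share a domain, so the result also covers acyclic quantifier-free relational Bayesian networks. When all probabilities are positive, the criterion becomes a conditional independence property, and models that satisfy it need only linearly many arithmetic operations.

## 1 Introduction

Plates [4, 12] let a handful of probability tables stand for a Bayesian network over any number of individuals. A user who draws such a model normally keeps it fixed while the data grow. The practical question is therefore whether inference in *that* model scales with the number of observations; this is its *data complexity*.

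Cozman and Mauá [6] showed that one fixed model with two crossing plates has #P-hard inference, and they proposed the study of restrictions such as positive evidence. They later placed plates within a broad study of relational languages [7]. Obermeyer et al. [16] classified plate *diagrams*: assuming the Exponential Time Hypothesis, they found the plated factor graphs on which inference is polynomial for all factor entries. These results do not give the complexity of an individual model. The diagram does not determine it, as we will see with models that have the same three plates and the same arrows. Classifications of individual problems are known in neighboring areas: for unions of conjunctive queries on probabilistic databases [8], and for counting constraint satisfaction (#CSP) [1, 5, 11].

This paper gives such a classification for finite-valued plate models with rational tables and no aggregation. Each model is either polynomial or #P-hard, according to a decidable condition on its posterior distributions. The result holds for any fixed set of observable events, so it covers hidden variables and positive evidence.

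The #CSP theorems do not apply directly. In #CSP a constraint may be placed on any variables, whereas a plate model attaches variables to tuples of individuals, and these tuples dictate which variables can meet. For instance, two different groundings of a node with parents $R_1(a,b)$, $R_2(b,c)$, $R_3(a,c)$ share at most one parent. Evidence thus lives on a simplicial complex, with hidden variables on faces of every dimension. Our main step shows that any witness of hardness in which faces are glued arbitrarily can be turned into a witness on a simplicial complex. After this step, methods from #CSP can be used.

We define the models in Section 2 and state the dichotomy in Section 3. The main step is in Section 4, and the proof is completed in Section 5. Section 6 treats models with positive probabilities.

## 2 Plates

We follow the terminology of [6]. There are finitely many *types*, each with a finite *domain* of individuals, and the domains are disjoint. Every logical variable (*logvar*) has a type.

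A *parvariable* $X(\chi_1,\dots,\chi_m)$ has distinct logvars, finitely many values, a list of parents, and a table. Each parent is an expression $Y(\chi_{i_1},\dots,\chi_{i_l})$ whose arguments are logvars of $X$ of the types that $Y$ requires. The table gives rational probabilities for the values of $X$ given the values of its parents. A *plate model* is a finite set of parvariables whose parent relation is acyclic. Substituting individuals for logvars in all type-respecting ways produces the *ground variables*, which form a Bayesian network.

In the "classic" models of [6], each logvar has a type of its own. An example is the student model, where $\mathsf{Grade}(\chi,\psi)$ has parents $\mathsf{Difficulty}(\chi)$ and $\mathsf{Intelligence}(\psi)$. We also allow logvars to share a type, and a table to depend on which arguments are equal. Thus $\mathsf{Friends}(\chi,\psi)$ may have parents $\mathsf{Fan}(\chi)$ and $\mathsf{Fan}(\psi)$. This includes the acyclic quantifier-free specifications of [7]. We exclude aggregation, that is, a parent with a logvar that its child lacks.

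The *support* of a ground variable is the set of individuals among its arguments. A *region* is a nonempty family of sets of individuals that is closed under taking subsets. For a region $A$, let $\mathbf X_A$ be the vector of ground variables whose support belongs to $A$. This vector contains the parents of all its members. Hence, if values $x$ of $\mathbf X_A$ and $y$ of $\mathbf X_B$ both extend a value $z$ of $\mathbf X_{A\cap B}$ with $\mathbb P(z)>0$, then

$$\mathbb P(x,y)=\mathbb P(x)\,\mathbb P(y)/\mathbb P(z). \tag{1}$$

Along with a model $\mathcal M$, we fix a set $\mathcal O$ of *observable* pairs $(X,v)$, where $v$ is a value of the parvariable $X$. *Evidence* is any finite set of assignments $\{X(\vec a)=v\}$ with $(X,v)\in\mathcal O$. Taking all pairs gives the setting of [6].

## 3 The complexity of a fixed plate model

The problem $\mathsf{INF}(\mathcal M,\mathcal O)$ takes domains and two sets of evidence $\mathbf Q,\mathbf E$ with $\mathbb P(\mathbf E)>0$, and asks for $\mathbb P(\mathbf Q\mid\mathbf E)$. It is polynomially equivalent to computing the probability of one set of evidence. Hardness refers to polynomial-time Turing reductions.

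A nonnegative matrix $G$ is *block-rank-1* if, after deleting zero rows and columns and permuting the others, it is block diagonal with positive blocks of rank one. Equivalently, any two columns with positive entries in a common row are proportional. This says that, for all rows $x,x'$ and columns $y,y'$,

$$G(x,y)\,G(x,y')\,G(x,y)\,G(x',y')=G(x,y)\,G(x,y')\,G(x,y')\,G(x',y). \tag{2}$$

The property is unaffected by repeating rows or columns, or by scaling them by positive numbers. It passes to submatrices and to Kronecker products.

Call $(\mathcal M,\mathcal O)$ *balanced* if, for all domains, all evidence $\mathbf E$ and all regions $A,B$, the matrix with entries

$$\mathbb P(\mathbf X_A=x,\ \mathbf X_B=y,\ \mathbf E)$$

is block-rank-1. In words, given the evidence, two regions are independent once we condition on the information that each of them determines about the other. The name comes from the corresponding notion for #CSP [5, 11].

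**Theorem 1.** *Let $\mathcal M$ be a plate model with finite-valued variables, rational tables and no aggregation, and let $\mathcal O$ be any set of observable pairs. If $(\mathcal M,\mathcal O)$ is balanced, then $\mathsf{INF}(\mathcal M,\mathcal O)$ can be solved in polynomial time. Otherwise it is #P-hard. Moreover, there is an algorithm that decides whether a given pair $(\mathcal M,\mathcal O)$ is balanced.*

The #CSP dichotomy is a special case. Take one uniformly distributed parvariable $X(\chi)$, give each constraint relation a node that indicates whether $(X(\chi_1),\dots,X(\chi_m))$ satisfies it, and allow only the value "true" of these nodes to be observed. The new difficulty arises when hidden variables attached to pairs, or to larger tuples, are shared among observations.

## 4 Complexes and reflections

We first express inference as counting. Let $r$ be the largest number of logvars of a parvariable, and let $q$ be a common denominator of all table entries. Give each ground variable an independent *noise* value, uniform on $\{1,\dots,q\}$. For each parvariable, fix a function that reproduces its table by computing its value from its noise, its parents' values and the equalities among its arguments.

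A *sort* is a sequence $w$ of at most $r$ types. For each sort, fix distinct individuals $e_1,\dots,e_{|w|}$ of these types. A *label* of sort $w$ is an observable assignment to a ground variable whose support is exactly $\{e_1,\dots,e_{|w|}\}$.

A *complex* is a finite set of *cells*. Each cell $c$ has a sort and carries a set of labels of that sort. The indices of the sort are the *positions* of $c$, and their number is the *length* of $c$. For every set $U$ of positions, $c$ has a *face* $c|U$ in the complex, whose sort is the corresponding subsequence. We name the positions of $c|U$ by the elements of $U$. We require that $c|U=c$ when $U$ contains all positions, and that $(c|U)|V=c|V$ for $V\subseteq U$. Faces at different positions may coincide, and different cells may have the same proper faces.

Cells of length zero, one and two are *empty cells*, *vertices* and *edges*. A *subcomplex* is a subset closed under faces. A *map* between complexes preserves sorts and faces. A *homomorphism* is a map that sends each cell to a cell carrying all of its labels.

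The model defines one complex $D$. Its cells of sort $w$ are the noise vectors for all ground variables with support contained in $\{e_1,\dots,e_{|w|}\}$. Faces are obtained by restriction and renaming. A cell carries exactly the labels that its noise makes true.

A complex is *simple* if it has exactly one empty cell, the vertices at the positions of each cell are distinct, and distinct cells have distinct vertex sets. Regard the vertices of a simple complex $K$ as individuals. Then its cells form a region and its labels form evidence $\mathbf E_K$. Homomorphisms $K\to D$ correspond to noise vectors on this region that make $\mathbf E_K$ true. So, if the region supports $n_K$ ground variables,

$$\hom(K,D)=q^{n_K}\,\mathbb P(\mathbf E_K). \tag{3}$$

Conversely, any evidence $\mathbf E$ equals $\mathbf E_K$ for a simple complex with $O(|\mathbf E|+1)$ cells: order the individuals, and take the empty set and all subsets of the supports in $\mathbf E$. We can also add to $K$ all sets of size at most $r$ from any given regions. Larger sets support no variables.

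A *gadget* is a triple $(K,A,B)$, where $K$ is any complex and $A,B$ are subcomplexes. Its matrix $G$ has a row for each map $x:A\to D$ and a column for each map $y:B\to D$. The entry $G(x,y)$ counts the homomorphisms $K\to D$ that extend both. The gadget is *flat* if $G$ is block-rank-1. A gadget with $A$ or $B$ empty is always flat.

**Lemma 1.** *$(\mathcal M,\mathcal O)$ is balanced if and only if every gadget on a simple complex is flat.*

*Proof.* Let $K$ be simple, let $A,B$ be nonempty subcomplexes, and put $C=A\cap B$. For each value $z$ of $\mathbf X_C$ with positive probability, define
$$L_z(x,y)=\mathbb P(\mathbf E_K\mid \mathbf X_A=x,\ \mathbf X_B=y),$$
where $x$ and $y$ range over the extensions of $z$ with positive probability. By (1), the matrix in the definition of balance is block diagonal, up to zero rows and columns, and its blocks are the matrices $L_z$ with rows and columns rescaled.

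The matrix $G$ is also block diagonal, with one block for each noise vector on $C$. The noise on $A\cup B$ affects the other variables only through $\mathbf X_A$ and $\mathbf X_B$. Moreover, if the noise on $C$ produces $z$, then every extension of $z$ with positive probability is produced by some extension of that noise. So the block is a positive multiple of $L_z$, with rows and columns repeated. Thus each of the two matrices is block-rank-1 exactly when all the $L_z$ are. □

Gadgets on other complexes do not correspond to evidence. Nevertheless, they yield no new obstructions. Call a subcomplex *induced* if it contains every cell whose vertices all belong to it.

**Theorem 2.** *If $(\mathcal M,\mathcal O)$ is balanced, every gadget is flat. Otherwise there is a non-flat gadget $(K,A,B)$ in which $K$ is simple and $A$, $B$ and $A\cup B$ are induced.*

For graphs, one removes loops and parallel edges by stretching edges into paths and interpolating [10, 15]. We need a higher-dimensional form of stretching. Its transfer matrices can be exponentially large on an input, so we apply it only to a fixed gadget.

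A *repetition* of a cell $c$ is a pair of distinct position sets $\{U,V\}$ with $c|U=c|V$. A cell is *unrepeated* if it is not the common face of any repetition in the complex. Let $\rho$ be an unrepeated cell of $K$, and let $I,J$ be proper subsets of its positions that together contain all its positions. We define the *reflection* of $K$ at $(\rho,I,J)$.

Let $S$ be the set of cells that have $\rho$ as a face. In each $c\in S$, the face $\rho$ occupies a unique set of positions, so we can regard $I$ and $J$ as position sets of $c$. Build a complex $T$ whose cells are the pairs $(c,U)$ such that $c\in S$ and $U\cup I\cup J$ contains all positions of $c$. The sort of $(c,U)$ is that of $c|U$, and its faces are
$$(c,U)|V=\big(c|(V\cup I\cup J),\,V\big).$$
Then $t(c,U)=c|U$ is a map from $T$ to $K$. Consider the subcomplexes
$$T_L=\{(c,U):J\not\subseteq U\},\qquad T_R=\{(c,U):I\not\subseteq U\}.$$
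Since $\rho$ is unrepeated, $t$ sends both into the subcomplex $K\setminus S$. The remaining cells of $T$ are *inner*, and $t$ maps them bijectively onto $S$. Inner cells carry the labels of their images, and the other cells of $T$ carry none.

For $k\ge0$, take copies $T^0,\dots,T^{2k}$ of $T$. Glue $T^i$ to $T^{i+1}$ along $T_R$ if $i$ is even, and along $T_L$ if $i$ is odd. Attach this chain to $K\setminus S$ by identifying each cell of $T_L$ in $T^0$, and each cell of $T_R$ in $T^{2k}$, with its image under $t$. Call the result $K_k$. Note that $K_0=K$. There is a homomorphism $f:K_k\to K$ that is the identity on $K\setminus S$ and equals $t$ on every copy.

Cells of $K\setminus S$ are *old*, and the other cells of $K_k$ are *new*. A new cell is a copy of a unique pair $(c,U)$. We call $c$ its *origin*; the new cell is a face of an inner copy of $c$. For a subcomplex $A$ of $K$, let $A_k$ consist of the old cells of $A$ and the new cells with origin in $A$. This is a subcomplex of $K_k$, and $f(A_k)\subseteq A$.

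**Lemma 2.** *If $(K,A,B)$ is not flat, then for every reflection there is $k\ge1$ such that $(K_k,A_k,B_k)$ is not flat.*

*Proof.* Fix maps $x:A\to D$ and $y:B\to D$. Let $g(k)$ be the entry of the reflected gadget's matrix at $(x\circ f,\ y\circ f)$, so that $g(0)=G(x,y)$.

Call a cell of $D$ *allowed* for $c\in K$ if it carries the labels of $c$, equals $x(c)$ when $c\in A$, and equals $y(c)$ when $c\in B$. An inner copy of $c$ has the same allowed values as $c$. The value of a cell determines the values of its faces. Therefore $g(k)$ counts the maps $K_k\to D$ that give allowed values to all old cells and all inner cells.

Fix such a map $h$ on the old cells. Form a matrix $N$ whose rows are the maps $T_L\to D$ and whose columns are the maps $T_R\to D$, both required to agree with $h\circ t$ on $T_L\cap T_R$. Each entry counts the common extensions to $T$ that give allowed values to the inner cells. The number of allowed extensions of $h$ to $K_k$ is the entry of
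$$(NN^{\mathsf T})^kN$$
in the row and column given by $h\circ t$. By the singular value decomposition, this entry is a linear combination of the numbers $\sigma^{2k+1}$, where $\sigma$ ranges over the positive singular values of $N$. This holds for $k=0$ as well. Summing over $h$ gives
$$g(k)=\sum_\lambda \alpha_\lambda\lambda^k\qquad\text{for all }k\ge0, \tag{4}$$
a finite sum over positive reals $\lambda$.

Now choose $x,x',y,y'$ that violate (2). Let $\Phi(k)$ be the difference between the two sides of (2) for the reflected gadget, evaluated at these four maps composed with $f$. Products and differences of sequences of the form (4) have the same form. If $\Phi(k)=0$ for all $k\ge1$, then all coefficients of $\Phi$ vanish, because the corresponding Vandermonde matrix is nonsingular. This contradicts $\Phi(0)\neq0$. □

We have no control over the integer $k$ that Lemma 2 supplies. So we must choose reflections that make progress for every $k\ge1$.

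*Proof of Theorem 2.* By Lemma 1, it suffices to turn an arbitrary non-flat gadget into one of the stated kind. Every reflection below uses an integer $k$ from Lemma 2, so the gadget stays non-flat.

*First stage: removing repetitions.* Suppose some cell $c$ has a repetition $\{I,J\}$, and choose one with $|I|=|J|$ as large as possible over the whole complex. The cell $\rho=c|(I\cup J)$ is longer than $c|I$, so it is unrepeated. Reflect at $(\rho,I,J)$.

Let $c'\in S$. By applying $f$, we see that each repetition of an inner copy of $c'$ is a repetition of $c'$. The pair $\{I,J\}$ is a repetition of $c'$, but not of the copy. Indeed, the faces of the copy at $I$ and $J$ come from the distinct cells $(\rho,I)$ and $(\rho,J)$ of $T$, and at least one of these faces is new because $k\ge1$. A face has no more repetitions than the cell that contains it. Hence every new cell has fewer repetitions than its origin.

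Let $m_j$ count the cells with exactly $j$ repetitions, for $0\le j\le 4^r$. The vector $(m_{4^r},\dots,m_0)$ has decreased lexicographically. So after finitely many reflections no repetition remains. In particular, the vertices of each cell are distinct. Later reflections create no repetitions, again because of $f$.

Group the cells according to their empty faces. The matrix of the gadget is the Kronecker product of the matrices of these groups, so some group is not flat. Keep that group and call it $(K^*,A^*,B^*)$. It has one empty cell, which lies in both $A^*$ and $B^*$.

*Second stage: separating cells with the same vertices.* From now on we reflect only at edges, with $I$ and $J$ the two single positions. For surfaces this is balanced edge subdivision [13]. An edge $\rho$ with endpoints $a,b$ becomes a path from $a$ to $b$ with $2k$ new vertices. Each $c\in S$ is replaced by one cell for each new vertex and one for each edge of this path. The vertices of that cell are the chosen path vertices together with the vertices of $c$ other than $a,b$. Thus a cell is new exactly when it contains a new vertex.

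Give each cell $c$ a *carrier* $\gamma(c)\in K^*$. Initially $\gamma(c)=c$. Old cells keep their carriers, and new cells take the carriers of their origins. Let $s(c)$ be the vertex set of $\gamma(c)$. The following properties hold throughout.

- (a) If $d$ is a face of $c$, then $\gamma(d)$ is a face of $\gamma(c)$.
- (b) The set $s(c)$ is the union of the sets $s(v)$ over the vertices $v$ of $c$.
- (c) Cells with the same vertex set and the same carrier are equal.
- (d) We have $c\in A$ if and only if $\gamma(c)\in A^*$, and likewise for $B$.

They are clear initially, so consider one reflection. For (a), a face of a new cell with origin $c$ is either an old face of $c$, or a new cell whose origin is a face of $c$. For (b), every new cell contains a new vertex $v$, and $s(v)=s(\rho)=s(a)\cup s(b)$. For (c), two new cells with the same vertex set use the same path vertices, and their origins have the same vertex set. If the carriers agree too, the origins are equal, and so are the cells. Property (d) follows from the definition of $A_k$.

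We now make the sets $s(v)$ nested within each cell, by an argument modeled on the refinement of fans in [9]. Fix distinct vertices $i,j$ of $K^*$. Call a vertex $v$ *positive* if $s(v)$ contains $i$ but not $j$, and *negative* if it contains $j$ but not $i$. A *conflict* is an edge joining a positive vertex to a negative one. Reflecting at a conflict removes it. It creates no conflict, since the set $s(v)$ of each new vertex contains both $i$ and $j$. So finitely many reflections remove all conflicts for this pair.

Once a pair has no conflicts, no edge reflection creates one. Suppose a new vertex $v$ is positive; the negative case is symmetric. Then one endpoint of the reflected edge, say $a$, is positive. Each neighbor of $v$ is another new vertex, which is positive, or is $a$, or was a neighbor of $a$ before the reflection. None of these is negative.

Treat all pairs $i,j$ in turn. At the end, the sets $s(v)$ at the endpoints of any edge are comparable under inclusion. Let $c$ be a nonempty cell, and let $v$ be a vertex of $c$ with $s(v)$ largest. By (b), $s(v)=s(c)$. By (a), and because $\gamma(c)$ has distinct vertices, $\gamma(v)=\gamma(c)$. Hence the vertex set of $c$ determines its carrier, and by (c) it determines $c$. The complex is therefore simple. Finally, if all vertices of $c$ lie in $A$, in $B$, or in $A\cup B$, then so does $v$, and by (d) so does $c$. □

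## 5 The dichotomy

Theorem 2 lets us use quotients and powers of complexes, which need not be simple. This yields a finite test for balance. The test is a variant of the one that Dyer and Richerby [11] gave for #CSP, and like theirs it rests on a counting argument of Lovász [14].

The cells of the complex $D^4$ are the quadruples of cells of $D$ that have a common sort. Faces are taken coordinatewise, and a quadruple carries a label when all four coordinates do.

**Lemma 3.** *Every gadget is flat if and only if $D^4$ has an automorphism $\varphi$ such that, for all cells $d,d'$ of $D$ of the same sort,*
$$\varphi(d,d,d,d')=(d,d,d,d'),\qquad \varphi(d,d',d,d')=(d,d',d',d). \tag{5}$$

*Proof.* For a gadget $(K,A,B)$, the left side of (2) counts the homomorphisms $K\to D^4$ that restrict to $(x,x,x,x')$ on $A$ and to $(y,y',y,y')$ on $B$. The right side counts those that restrict to $(x,x,x,x')$ and $(y,y',y',y)$. If $\varphi$ exists, composition with $\varphi$ is a bijection between these two sets.

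Conversely, suppose every gadget is flat. List all pairs $(d,d')$ of cells of equal sort. Let $\alpha$, $\beta$ and $\beta'$ be the resulting lists of quadruples $(d,d,d,d')$, $(d,d',d,d')$ and $(d,d',d',d)$. Take any complex $K$ and two lists $\vec a,\vec b$ of its cells with matching sorts.

Consider the matrix that counts homomorphisms $K\to D$ with prescribed values on $\vec a$ and on $\vec b$. Up to zero rows and columns, it is the matrix of the gadget whose subcomplexes are generated by $\vec a$ and by $\vec b$. So it satisfies (2). It follows that equally many homomorphisms $K\to D^4$ send $(\vec a,\vec b)$ to $(\alpha,\beta)$ as to $(\alpha,\beta')$.

Every homomorphism factors uniquely as a quotient map followed by an injective homomorphism, where a cell of the quotient carries all labels of its preimages. By induction on the number of cells, the same equality therefore holds for injective homomorphisms. Apply it to $K=D^4$ with $(\vec a,\vec b)=(\alpha,\beta)$. The identity contributes to the first count, so some injective homomorphism $\varphi:D^4\to D^4$ satisfies (5). It permutes a finite set, so its inverse is one of its powers, and it is an automorphism. □

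We need two published results.

- *Bulatov and Grohe [3].* Let $H$ be a symmetric nonnegative rational matrix that is not block-rank-1. Then it is #P-hard to compute, for an undirected multigraph $\Gamma$, the sum $Z_H(\Gamma)=\sum_\xi\prod_{uv\in E(\Gamma)}H(\xi(u),\xi(v))$, where $\xi$ assigns an index of $H$ to each vertex.
- *Bulatov and Dalmau [2].* Suppose a finite set of relations on a finite set is preserved by a *Mal'tsev operation*, that is, a ternary operation with $\mu(d,d,d')=\mu(d',d,d)=d'$. Then satisfiability of conjunctions of these relations is decidable in polynomial time.

*Proof of Theorem 1.* By Lemma 1, Theorem 2 and Lemma 3, balance is equivalent to the existence of $\varphi$. The finite complex $D$ can be computed from $(\mathcal M,\mathcal O)$, so balance is decidable.

*Hardness.* Suppose $(\mathcal M,\mathcal O)$ is not balanced. Take the gadget $(K,A,B)$ of Theorem 2, with matrix $G$. The symmetric matrix
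$$H=\begin{pmatrix}0&G\\ G^{\mathsf T}&0\end{pmatrix}$$
is not block-rank-1, so $Z_H$ is #P-hard. This function is multiplicative over connected components, trivial on isolated vertices, and zero on non-bipartite graphs. On a connected bipartite multigraph $\Gamma$ with at least one edge, it is the sum of two terms, one for each choice of the left side. Each term has the form
$$\sum_{(x_u),(y_v)}\ \prod_{uv\in E(\Gamma)}G(x_u,y_v), \tag{6}$$
where $u$ ranges over left vertices and $v$ over right vertices.

Take one copy of $K$ for each edge of $\Gamma$. Identify the copies of $A$ for edges with the same left endpoint, and the copies of $B$ for edges with the same right endpoint. Call the result $K_\Gamma$. Then (6) equals $\hom(K_\Gamma,D)$.

We check that $K_\Gamma$ is simple. Since $K$ is simple, each cell of $K_\Gamma$ has distinct vertices, and these determine the cell $c\in K$ of which it is a copy. They also determine the copy:

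- If $c\in A\cap B$, there is only one copy, because $\Gamma$ is connected. This includes the empty cell.
- If $c\in A\setminus B$, there is one copy per left vertex of $\Gamma$. As $B$ is induced, $c$ has a vertex in $A\setminus B$, and this vertex identifies the copy. The case $c\in B\setminus A$ is symmetric.
- If $c\notin A\cup B$, there is one copy per edge of $\Gamma$. As $A\cup B$ is induced, $c$ has a vertex outside $A\cup B$, which identifies the copy.

By (3), the sum (6) is obtained from the probability of $\mathbf E_{K_\Gamma}$, whose size is linear in that of $\Gamma$. This proves hardness.

*The algorithm.* Suppose $(\mathcal M,\mathcal O)$ is balanced. By (3), it suffices to compute $\hom(K,D)$ for a given complex $K$.

Let $\mu(d,d',d'')$ be the fourth coordinate of $\varphi(d,d',d,d'')$. This is a homomorphism $D^3\to D$, and (5) gives the Mal'tsev identities. On triples of mixed sorts, let $\mu$ return $d''$ if $d=d'$, and $d$ otherwise. Then $\mu$ preserves the set of cells of each sort, the set of cells with each label, the graphs of the face operations, and all singletons. By the theorem of Bulatov and Dalmau, we can decide in polynomial time whether a partial assignment extends to a homomorphism $K\to D$. By fixing one cell at a time, we can also find an extension.

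The rest follows the method of Cai, Chen and Lu [5]. If there is no homomorphism, return zero. Otherwise list the cells of $K$ as $c_1,\dots,c_n$. Let $F_i(d_1,\dots,d_i)$ count the homomorphisms with these values on $c_1,\dots,c_i$. View $F_i$ as a matrix with rows $u=(d_1,\dots,d_{i-1})$ and columns $d=d_i$. Up to zero rows and columns it is the matrix of a gadget, so it is block-rank-1. Hence, whenever $F_i(u,d)>0$, the ratio
$$p_i(d)=\frac{F_i(u,d)}{\sum_{d'}F_i(u,d')}=\frac{F_i(u,d)}{F_{i-1}(u)} \tag{7}$$
does not depend on $u$. For every homomorphism $h$, telescoping gives
$$F_i\big(h(c_1),\dots,h(c_i)\big)=\prod_{j>i}\frac1{p_j(h(c_j))}. \tag{8}$$

Compute $p_n,p_{n-1},\dots,p_1$ in this order. For each value $d$ that $c_i$ can take, find a homomorphism with that value, and let $u$ be its restriction to $c_1,\dots,c_{i-1}$. For each $d'$, either $(u,d')$ has no extension and $F_i(u,d')=0$, or we find an extension and obtain $F_i(u,d')$ from (8). Then (7) gives $p_i(d)$. Finally, (8) with $i=0$ gives $\hom(K,D)$. Each $p_i(d)$ is a ratio of integers that are at most $|D|^n$, so the computation takes polynomial time. □

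Here is an example in which one diagram has both behaviors. Take three classic plates, and let $R_1(\chi_1,\chi_2)$, $R_2(\chi_2,\chi_3)$ and $R_3(\chi_1,\chi_3)$ be uniform on a finite group. Let $Y(\chi_1,\chi_2,\chi_3)=R_1R_2R_3^{-1}$, and make every value observable.

If the group is abelian, each posterior is uniform on a coset of a subgroup. So are its marginals, and the model is balanced.

If the group is not abelian, build a complex with just three vertices, one of each type. Give it edges $u_0,u_1,u_2$ for $R_1$, edges $v_0,v_1,v_2$ for $R_2$, and edges $w_1,w_2,w_3$ for $R_3$. Label $u_0$ and $v_0$ with the identity element $1$. Add six triangles labeled $Y=1$, expressing
$$u_1v_0=w_1=u_0v_1,\qquad u_2v_0=w_2=u_0v_2,\qquad u_1v_2=w_3=u_2v_1.$$
Let $A$ and $B$ be generated by $u_1$ and $u_2$. The matrix of this gadget is positive exactly on commuting pairs. For noncommuting $g,h$, it is positive at $(g,1)$, $(1,1)$ and $(1,h)$ but zero at $(g,h)$, so the gadget is not flat. No evidence has this shape, since each pair of individuals has three edges. Still, Theorems 1 and 2 show that inference is #P-hard.

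## 6 Positive plate models

The abelian example owes its tractability to deterministic tables. When no table has a zero entry, both the criterion and the algorithm become simpler.

**Theorem 3.** *Let $\mathcal M$ be as in Theorem 1, with all table entries positive. Then $(\mathcal M,\mathcal O)$ is balanced if and only if, for all domains, all non-contradictory evidence $\mathbf E$ and all regions $A,B$, the vectors $\mathbf X_A$ and $\mathbf X_B$ are independent given $\mathbf X_{A\cap B}$ and $\mathbf E$. In that case $\mathbb P(\mathbf E)$ can be computed with $O(|\mathbf E|+1)$ arithmetic operations.*

*Proof.* By positivity, $\mathbb P(x,y,\mathbf E)>0$ exactly when $x$ and $y$ agree with each other and each agrees with $\mathbf E$. So each possible value of $\mathbf X_{A\cap B}$ contributes one positive block. That block has rank one exactly when the stated independence holds at that value.

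For the algorithm, restrict every observed variable to its observed value, so that all functions below are positive. For a set $s$ of individuals, let $\mathbf X_{\le s}$ be the ground variables with support contained in $s$. We maintain a region $R$ and functions $g_s(\mathbf X_{\le s})$, for $s\in R$, such that
$$\prod_{s\in R}g_s=\mathbb P(\mathbf X_R,\mathbf E).$$
Initially $R$ is the smallest region that contains the supports in $\mathbf E$, and $g_s$ is the product of the tables of the variables with support $s$.

Choose a maximal nonempty set $s\in R$, and put $R'=R\setminus\{s\}$. Sum the variables with support $s$ out of $g_s$, obtaining a function $h$. Then
$$h\prod_{t\in R'}g_t=\mathbb P(\mathbf X_{R'},\mathbf E).$$
List $R'$ in order of increasing size. For each nonempty $t\in R'$, apply the independence property with $A$ the subsets of $t$ and $B$ the sets listed before $t$. By the chain rule, the right side is a product of functions of $\mathbf X_{\le t}$, for $t\in R'$. The same is then true of $h$. Now fix the variables outside $\mathbf X_{\le s}$, on which $h$ does not depend. Since no $t\in R'$ contains $s$, we find that $h$ is a product of functions of $\mathbf X_{\le u}$ with $u\subsetneq s$.

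To compute such a factorization, choose a reference value for each variable. For $v\subseteq s$, let $h^v$ be $h$ with all variables outside $\mathbf X_{\le v}$ set to their reference values. Put
$$h_u=\prod_{v\subseteq u}(h^v)^{(-1)^{|u\setminus v|}}.$$
Möbius inversion gives $h=\prod_{u\subseteq s}h_u$. Moreover $h_s=1$: for a factor of $h$ that depends only on $\mathbf X_{\le u}$, choose $i\in s\setminus u$, and the terms for $v$ and $v\cup\{i\}$ cancel.

Multiply $g_u$ by $h_u$ for every $u\subsetneq s$, and replace $R$ by $R'$. This restores the invariant with a constant number of operations. When only the empty set remains, summing $g_\emptyset$ gives $\mathbb P(\mathbf E)$. □

Consider the student model with positive tables, where only grades are observable. For each observable grade $g$, form the matrix $\mathbb P(\mathsf{Grade}=g\mid\mathsf{Difficulty},\mathsf{Intelligence})$. If one of these matrices has rank above one, a single observation makes a course and a student dependent, and inference is #P-hard. If all have rank one, observations only reweight each difficulty and each intelligence separately, and the model is balanced. Thus a single instance of "explaining away" across the two plates is enough to make this model hard.

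## 7 Conclusion

We have classified the data complexity of every finite-valued plate model with rational tables and no aggregation, for every choice of observable events. Exact inference is polynomial for balanced models and #P-hard for all others, and a finite test separates the two cases. The proof shows that the restrictions which plates place on how variables can meet create no further tractable cases, once each variable is recorded together with the variables on its subtuples.

Several questions remain. Our hardness proof places evidence on selected ground variables, so it does not classify inference from complete arrays of data. Approximate inference is not classified either, nor is the problem of deciding whether evidence has positive probability. Finally, aggregation over a plate of fixed size can be removed by unrolling that plate, but aggregation over growing plates and continuous variables lie outside our results.

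## References

1. A. A. Bulatov. The complexity of the counting constraint satisfaction problem. *Journal of the ACM*, 60(5), 2013.
2. A. A. Bulatov and V. Dalmau. A simple algorithm for Mal'tsev constraints. *SIAM Journal on Computing*, 36(1):16–27, 2006.
3. A. A. Bulatov and M. Grohe. The complexity of partition functions. *Theoretical Computer Science*, 348:148–186, 2005.
4. W. L. Buntine. Operations for learning with graphical models. *Journal of Artificial Intelligence Research*, 2:159–225, 1994.
5. J.-Y. Cai, X. Chen, and P. Lu. Nonnegative weighted #CSP: An effective complexity dichotomy. *SIAM Journal on Computing*, 45(6), 2016. arXiv:1012.5659.
6. F. G. Cozman and D. D. Mauá. The complexity of plate probabilistic models. In *Scalable Uncertainty Management*, 2015.
7. F. G. Cozman and D. D. Mauá. The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence*, 262, 2018. arXiv:1612.01120.
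8. N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM*, 59(6), 2012.
9. C. De Concini and C. Procesi. Complete symmetric varieties II: Intersection theory. *Advanced Studies in Pure Mathematics*, 6, 1985.
10. M. Dyer and C. Greenhill. The complexity of counting graph homomorphisms. *Random Structures and Algorithms*, 17:260–289, 2000.
11. M. Dyer and D. Richerby. An effective dichotomy for the counting constraint satisfaction problem. *SIAM Journal on Computing*, 42(3), 2013. arXiv:1003.3879.
12. W. Gilks, A. Thomas, and D. Spiegelhalter. A language and program for complex Bayesian modelling. *The Statistician*, 43:169–178, 1994.
13. S. Murai and Y. Suzuki. Balanced subdivisions and flips on surfaces. *Proceedings of the American Mathematical Society*, 146, 2018.
14. L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:321–328, 1967.
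15. L. Lovász and B. Szegedy. Contractors and connectors of graph algebras. *Journal of Graph Theory*, 60(1), 2009.
16. F. Obermeyer, E. Bingham, M. Jankowiak, J. Chiu, N. Pradhan, A. Rush, and N. Goodman. Tensor variable elimination for plated factor graphs. In *International Conference on Machine Learning*, 2019. arXiv:1902.03210.
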